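# Integral curves through degenerate points of a noisy diffusion tensor field: branching probabilities and non-Gaussian limits

Claude

*Autonomous unpublished manuscript*

**Abstract** The kernel plug-in estimator of a fiber in diffusion tensor MRI is known to be asymptotically normal as long as the eigenvalues of the tensor stay simple. We find its limit law after the fiber passes through one generic point where the two leading eigenvalues meet, a trisector or a wedge. The field is $C^2$, the design is uniform in dimension $d\ge2$, the bandwidth is $n^{-1/(d+3)}$ up to logarithmic undersmoothing, and the noise has $\max\{4,2(d+3)/3\}$ moments. The estimated fiber chooses a side at random, with explicit limiting probabilities. If it continues, its normal deviation converges weakly at an explicit rate. The limit is a Gaussian process, a fixed function times a power of the modulus of a Gaussian variable, or their sum. The rate can be an arbitrarily small power of $n$. At trisectors, half-sampling gives a confidence set for the branch when the bias is negligible. For Gaussian noise, and apart from one critical exponent, we also find the local minimax rate beyond a trisector, and attain it with a bandwidth that depends on the eigenvalue gap.

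## 1 Introduction

Let $M$ be an unknown field of symmetric $d\times d$ matrices on a bounded open set $G\subset\mathbb R^d$, $d\ge2$, observed through

$$\tilde M_k=M(X_k)+\Gamma_k,\qquad k=1,\dots,n. \tag{1}$$

A *fiber* of $M$ is a unit speed curve tangent to the leading eigenvector of $M$. The problem is to estimate the fiber that starts at a given seed. In diffusion tensor imaging (DTI), $\tilde M_k$ is the least squares tensor fitted at the location $X_k$, and fibers model bundles of axons.

Carmichael and Sakhanenko (2016), building on Koltchinskii et al. (2007), smooth (1) with a bandwidth $h\asymp n^{-1/(d+3)}$ and trace the fiber of the smoothed field. Their main theorem gives a Gaussian limit for the error at the rate $n^{-2/(d+3)}$, assuming simple eigenvalues. Where the two leading eigenvalues approach each other, they stop tracing and restart according to the outcome of a test. They leave open how uncertainty about branching should enter the uncertainty of the curve.

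The theory has been extended to high order tensors (Carmichael and Sakhanenko 2015), and lower bounds are known for regular curves (Sakhanenko 2011; Banerjee et al. 2023). Recent work gives confidence bands for gradient lines (Arias-Castro and Qiao 2026), confidence tubes on manifolds (Chang et al. 2026), and joint limits for curves of several prespecified fields (Oh and Sakhanenko 2026). These limit theorems require a direction field that is smooth near the curve, and their limits for the curve are Gaussian. Zhu et al. (2007) allow repeated eigenvalues, but at a single voxel.

Repeated eigenvalues cannot be perturbed away. They occur stably at points when $d=2$ and along lines when $d=3$ (Delmarcelle and Hesselink 1994; Zheng et al. 2005). The fibers that run into them are exceptional, but they include the boundaries between bundles with different destinations. The direction field is discontinuous there, and linearization about the true fiber breaks down.

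This paper continues the limit theorem through such a point, for the same estimator. To our knowledge it is the first limit theorem for an estimated integral curve beyond a singularity of its direction field. Each branch at the point has an exponent $\kappa$, computed from the first derivative of $M$. The rate on a branch changes form at $\kappa=1/2$, and the type of the limit depends on whether the outgoing exponent is smaller or larger than the incoming one (Theorem 1). For trisectors we deduce a confidence set for the branch under negligible bias (Corollary 1). We also show, for Gaussian noise and non-critical exponents, how much of the loss of accuracy is unavoidable (Theorem 2).

Several ingredients are classical. The local phase portraits are Darboux's; see Bruce and Fidal (1989) and Gutierrez and Sotomayor (1998). The power law for passage near a saddle goes back to Dulac (1923). Random branch selection and powers of Gaussian variables appear in the work of Bakhtin (2011) on small noise diffusions near saddles, which suggested the form of our limit. Here the noise is instead a spatial field with correlation length $h$, and its effect on the direction is unbounded near the singular point.

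Section 2 describes the geometry, Sect. 3 the estimators and Sect. 4 the conditions. The results are in Sect. 5. They are compared with the Gaussian theory in Sect. 6, illustrated in Sect. 7 and discussed in Sect. 8. The Appendix contains the proofs.

## 2 Notation and framework

A star denotes transposition, $A^+$ the Moore–Penrose inverse and $\mathbb I$ the identity. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\lambda_1-\lambda_2$ is the *gap*. Put $L(t)=1+|\log t|$.

Suppose that the leading eigenvalue of $M(p)$ is double. Identify its eigenplane $E$ with $\mathbb C$ through an orthonormal basis, and let $\mathsf P$ be the orthogonal projection onto $E^\perp$. Let $M_y$ be the derivative of $M$ at $p$ in the direction $y$. For $u=u(\phi)=e^{\mathrm i\phi}$ and $w=\mathrm iu$, regarded as vectors of $E$, define

$$g(\phi)=u^*M_uu-w^*M_uw,\qquad f(\phi)=w^*M_uu .$$

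Then $g+2\mathrm if=e^{-2\mathrm i\phi}Qe^{\mathrm i\phi}$, where $Qy=(M_y)_{11}-(M_y)_{22}+2\mathrm i(M_y)_{12}$ is a real linear map of $E$.

We call $p$ *generic* if $\det Q\ne0$ and the zeros of $f$ are simple. It is a *trisector* if $\det Q<0$ and a *wedge* if $\det Q>0$. The *exponent* of a zero of $f$ is

$$\kappa=-1-f'/g=-w^*M_wu/g. \tag{2}$$

A zero of $f$ at which $g>0$ is a *ray*.

**Lemma 1** *Let $M$ be $C^2$ and $p$ generic.*

*(a) The exponents are positive at a trisector and negative at a wedge. A trisector has three rays, and their exponents satisfy $\sum(1+\kappa)^{-1}=2$. In particular, at most one of them is $\ge1$.*

*(b) A fiber $x(t)$ with $x(0)=p$ leaves $p$ along a ray. Every ray with $\kappa>-1$ carries such a fiber, and any such fiber satisfies $\dot x(t)=u+O(t)$.*

Fix a ray $\phi_0$ with $\kappa_0>-1$. A fiber arriving along it has heading $\phi_0+\pi$. Let $\phi_+<\phi_0+\pi<\phi_-$ be the adjacent zeros of $f$. Since $f'(\phi_0+\pi)>0$, we have $f'(\phi_\pm)<0$. The side $j=\pm1$ is *open* if $\phi_j$ is a ray, or equivalently if $\kappa_j>-1$, and *closed* otherwise. At a trisector both sides are open and lead to the other two rays. At a wedge a side may be closed, or may lead back along $\phi_0$.

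The index $i$ ranges over $0$ and the open sides. We write $u_i,w_i,g_i,\kappa_i$ for the quantities at $\phi_i$, and $x_i:[0,T_i]\to G$ for a fiber as in Lemma 1(b), called a *branch*. Two labels of the same ray share the same branch and all objects attached to it.

For an open side $j$, let $I(\phi)=\exp(-\int^\phi g/f)$ between $\phi_0+\pi$ and $\phi_j$. By (2), $I\sim c_j'|\phi-\phi_0-\pi|^{1/(1+\kappa_0)}$ at one end and $I\sim c_j''|\phi-\phi_j|^{1/(1+\kappa_j)}$ at the other, with $c_j',c_j''>0$. Put

$$\gamma_j=\frac{1+\kappa_j}{1+\kappa_0},\qquad C_j=-\frac j{\kappa_j}\,|\kappa_0|^{\gamma_j}\Big(\frac{g_0c_j'}{g_jc_j''}\Big)^{1+\kappa_j}. \tag{3}$$

## 3 Estimation procedure

The estimator of Carmichael and Sakhanenko (2016) is based on

$$\hat M_n(x)=\frac1{nh^d}\sum_{k=1}^nK\Big(\frac{x-X_k}h\Big)\tilde M_k. \tag{4}$$

Let $\hat X_n$ be the fiber of $\hat M_n$ from the seed, oriented towards $p$ at the start and by continuity afterwards. No branching test is made. A fiber that reaches a point with zero gap stays there.

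Theorem 2 uses a variant. Compute (4) from the first half of the sample with bandwidth $b=n^{-1/(d+4)}$, and let $\check R(x)$ be its gap. Let $\bar M_n(x)$ be (4) computed from the second half with bandwidth

$$H(x)=\{n(b+\check R(x))\}^{-1/(d+3)}, \tag{5}$$

and let $\bar X_n$ be its fiber. Neither estimator uses $p$ or the exponents.

## 4 Foundations for main results

We impose the following conditions.

**(A1)** $G$ has Lebesgue measure 1 and $M$ is $C^2$ on $G$.

**(A2)** The leading eigenvalue at $p\in G$ has multiplicity two, and $p$ is generic.

**(A3)** The point $a=x_0(\tau)$, $0<\tau\le T_0$, lies on a branch with $\kappa_0>-1$. Each branch is injective and has positive gap for $t>0$. Different branches meet only at $p$.

**(A4)** The pairs $(X_k,\Gamma_k)$ are i.i.d., $X_k$ is uniform in $G$, and $\Gamma_k$ is symmetric. Given $X_k=x$, the upper triangle of $\Gamma_k$ has mean zero and a positive definite covariance that is continuous in $x$. Its moment of order $\nu=\max\{4,2(d+3)/3\}$ is locally bounded in $x$.

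**(A5)** $K\ge0$ is $C^2$ with compact support, $\int K=1$ and $\int zK(z)dz=0$.

**(A6)** $nh^{d+3}\to\beta\in[0,\infty)$ and $nh^{d+3}\ge1/\log n$.

Condition (A2) replaces the assumption of simple eigenvalues. For $d=2,3$, condition (A4) asks for the same four moments as the Gaussian theorem. In higher dimensions it asks for more.

The restriction $\kappa_0>-1$ excludes only fibers with nothing to continue. If $\kappa_0<-1$, the incoming heading is a stable zero of $f$ with $g<0$, so by (12) below the neighboring fibers also end near $p$.

Fix $T>0$ with $T<T_j$ for the open sides. Let $x^{(j)}(s)=x_0(\tau-s)$ for $0\le s\le\tau$. For $\tau\le s\le\tau+T$, let $x^{(j)}(s)=x_j(s-\tau)$ if $j$ is open and $x^{(j)}(s)=p$ if it is closed. At a trisector, a curve *takes side $j$* if its uniform distance from $x^{(j)}$ is less than half of that between $x^{(+)}$ and $x^{(-)}$.

For a curve $X$ close to $x^{(j)}$ with $j$ open, the *normal deviation* is $D(t)=X(s)-x_j(t)$, where $s$ is the time nearest to $\tau+t$ at which this vector is orthogonal to $\dot x_j(t)$.

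## 5 Main results

We start with two lemmas on the linearized problem. Along a branch put

$$S_i(t)=(\lambda_1\mathbb I-M(x_i(t)))^+,\qquad A_i(t)y=S_i(t)\,\partial_yM(x_i(t))\,\dot x_i(t),\qquad N_i(t)=\mathbb I-\dot x_i(t)\dot x_i(t)^* .$$

Define $\ell_i$ by $\ell_i^*y=-w_i^*M_yu_i/(\kappa_ig_i)$. Then $\ell_i^*w_i=1$ and $\ell_i^*u_i=0$, so $\Pi_i=w_i\ell_i^*$ is a projection.

**Lemma 2** *Under (A1)–(A3), $S_i(t)=w_iw_i^*/(g_it)+O(1)$. The equation $\dot\Phi_i=A_i\Phi_i$ has a fundamental solution*

$$\Phi_i(t)=Z_i(t)(t^{-\kappa_i}\Pi_i+\mathbb I-\Pi_i),\qquad Z_i(t)=\mathbb I+O(tL(t)),$$

*and $\Phi_iu_i=\dot x_i$.*

Fix such solutions and put $J_i=\Phi_iw_i$. For a Lipschitz symmetric field $\Delta$, let $\xi_i=w_i^*\Delta(p)u_i/g_i$ and

$$\begin{aligned}
W_i(t)&=\int_0^t\big[\ell_i^*\Phi_i^{-1}S_i\,\Delta(x_i)\dot x_i-s^{\kappa_i-1}\xi_i\big]ds+t^{\kappa_i}\xi_i/\kappa_i,\\
V_i(t)&=\int_0^t(\mathbb I-w_iw_i^*)\Phi_i^{-1}S_i\,\Delta(x_i)\dot x_i\,ds .
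\end{aligned} \tag{6}$$

The terms with $\xi_i$ cancel when $\kappa_i>0$. The integrals converge because, by Lemma 2,

$$\ell_i^*\Phi_i^{-1}S_i=s^{\kappa_i-1}\{w_i^*/g_i+O(sL(s))\},\qquad(\mathbb I-w_iw_i^*)\Phi_i^{-1}S_i=O(L(s)). \tag{7}$$

Let $\epsilon=(nh^{d-1})^{-1/2}$ and

$$\epsilon_i=\begin{cases}\epsilon,&\kappa_i>1/2,\\ \epsilon\sqrt{\log(1/h)},&\kappa_i=1/2,\\ \epsilon h^{\kappa_i-1/2},&\kappa_i<1/2.\end{cases} \tag{8}$$

Put $\psi(v)=\int_{\mathbb R}\int K(z)K(z+sv)\,dz\,ds$ and $\Omega_i(t)=\mathbb E[\Gamma\dot x_i(t)\dot x_i(t)^*\Gamma\mid X=x_i(t)]$. With a standard Brownian motion $\mathcal B_i$ in $\mathbb R^d$, let

$$d\mathcal H_i=\tfrac12\sqrt\beta\Big(\int K(z)\,\partial_z^2M(x_i)\,dz\Big)\dot x_i\,dt+\{\psi(\dot x_i)\Omega_i\}^{1/2}d\mathcal B_i,$$

where $\partial_z^2$ is the second directional derivative. Set $\mathcal V_i(t)=\int_0^t(\mathbb I-w_iw_i^*)\Phi_i^{-1}S_i\,d\mathcal H_i$, and define $\mathcal W_i$ as follows.

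- If $\kappa_i>1/2$, then $\mathcal W_i(t)=\int_0^t\ell_i^*\Phi_i^{-1}S_i\,d\mathcal H_i$.
- If $\kappa_i=1/2$, then $\mathcal W_i$ is a centered normal variable, constant in $t$, with variance $\psi(u_i)w_i^*\Omega_i(0)w_i/g_i^2$.
- The $\mathcal W_i$ with $\kappa_i<1/2$ are constant in $t$ and form a centered Gaussian vector. With $K_i^\sharp(z)=-\kappa_i^{-1}\int_0^\infty s^{\kappa_i}\frac d{ds}K(su_i-z)\,ds$, its covariances are

$$\mathbb E\,\mathcal W_i\mathcal W_{i'}=\frac{\mathbb E[(w_i^*\Gamma u_i)(w_{i'}^*\Gamma u_{i'})\mid X=p]}{g_ig_{i'}}\int K_i^\sharp K_{i'}^\sharp .$$

The Brownian motions of the different rays, the variables of the different rays in the second case, and the vector in the third case are mutually independent.

**Lemma 3** *Suppose (A1)–(A6) hold and $\Delta=\hat M_n-M$. For every small $t_*>0$, the processes $(W_i/\epsilon_i,V_i/\epsilon)$ converge jointly and weakly to $(\mathcal W_i,\mathcal V_i)$ in the spaces of continuous functions on $[t_*,T_i]$.*

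For an open side $j$ define $r_j=\max\{\epsilon_0^{\gamma_j},\epsilon_j\}$ and the Gaussian process

$$\mathcal G_j(t)=\mathcal W_j(t)N_j(t)J_j(t)+1_{\{\kappa_j>1/2\}}N_j(t)\Phi_j(t)(\mathbb I-\Pi_j)\mathsf P\{\mathcal V_j(t)-\mathcal V_0(\tau)\}.$$

**Theorem 1** *Suppose (A1)–(A6) hold. Start $\hat X_n$ at $a_n=a+\theta_n\epsilon_0J_0(\tau)$, where $\theta_n\to\theta\in\mathbb R$ at a trisector and $\theta_n=\theta=0$ at a wedge. Put*

$$\mathcal Y=\theta-\mathcal W_0(\tau),\qquad\jmath=\operatorname{sgn}(\kappa_0\mathcal Y).$$

*There are random signs $\hat\jmath_n$ such that $\sup_{s\le\tau+T}|\hat X_n(s)-x^{(\hat\jmath_n)}(s)|\to0$ in probability. For every $t_*\in(0,T)$, the normal deviation $D_n$ of $\hat X_n$ satisfies*

$$(\hat\jmath_n,\ D_n/r_{\hat\jmath_n})\Rightarrow(\jmath,\ \mathcal D_\jmath)\quad\text{in }\{\pm1\}\times C([t_*,T];\mathbb R^d),$$

*where*

$$\mathcal D_j(t)=1_{\{\kappa_j\le\kappa_0\}}\,C_j|\mathcal Y|^{\gamma_j}N_j(t)J_j(t)+1_{\{\kappa_j\ge\kappa_0\}}\,\mathcal G_j(t). \tag{9}$$

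*On a closed side the fiber stops near $p$, and both second coordinates are set to zero.*

Let $\sigma^2=\operatorname{Var}\mathcal W_0(\tau)$, which is positive, and let $\mathsf F$ be the standard normal distribution function. At a trisector, the limiting probability of side $+$ is $\mathsf F((\theta-\mathbb E\mathcal W_0(\tau))/\sigma)$.

*Sketch of proof* Outside a shrinking ball around $p$ we linearize along the branches, with a position dependent bound on the error. Inside the ball we use the gap and the heading of the estimated field as coordinates. They have an approximate first integral, which produces the power $\gamma_j$. Matching the three pieces expresses $D_n$ through the statistics (6), and Lemma 3 gives the limit.

*Confidence sets for the branch* Delete each observation independently with probability $1/2$, and retrace the fiber with the same bandwidth. Let $\hat\pi_j$ be the conditional probability, given the data, that the retraced fiber takes side $j$.

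**Corollary 1** *In Theorem 1 let $p$ be a trisector, and suppose that $\beta=0$ or $\kappa_0\le1/2$. Then $\hat\pi_++\hat\pi_-\to1$ in probability and $\hat\pi_+\Rightarrow\mathsf F(\theta/\sigma+Z)$, with $Z$ standard normal. If $\theta\ne0$ and $0<\alpha<1$, the set $\{j:\hat\pi_j\ge\alpha\}$ contains the side taken by the true fiber from $a_n$ with probability tending to $\mathsf F(|\theta|/\sigma+\mathsf F^{-1}(1-\alpha))>1-\alpha$.*

For $\theta=0$ the limit of $\hat\pi_+$ is uniform, while the sampling probability of side $+$ tends to $1/2$. Thus resampled branch frequencies do not estimate branch probabilities consistently, but they are valid $p$-values. This is the behavior familiar from the problem of regions (Efron and Tibshirani 1998).

### 5.1 Bandwidth selection and optimal rates

Let

$$\bar\epsilon_i=n^{-\min\{2/(d+3),\,(2+\kappa_i)/(d+4)\}},\qquad\bar r_j=\max\{\bar\epsilon_0^{\gamma_j},\bar\epsilon_j\}. \tag{10}$$

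We keep the noise law fixed and let the field vary over the local neighborhood

$$\mathcal M_n=\{M':\|M'-M\|_{C^2(G)}\le1,\ \|M'-M\|_{L^2(G)}\le n^{-1/2}\}.$$

**Theorem 2** *Suppose (A1)–(A5) hold, $p$ is a trisector with no exponent equal to $2/(d+3)$, and $\Gamma$ is Gaussian given $X$. Fix $t\in(0,T]$ and use the seed $a+\theta\bar\epsilon_0J_0(\tau)$. There are positive constants $\theta_1,\theta_2,C$ with the following properties.*

*Let $|\theta|\ge\theta_2$ and $j=\operatorname{sgn}\theta$. For large $n$ the fiber of every $M'\in\mathcal M_n$ takes side $j$. Denote its normal deviation by $D(t;M')$, and that of $\bar X_n$ by $\bar D_n(t)$. For some $C_\theta,c_\theta>0$,*

$$\text{(a)}\quad\limsup_n\sup_{M'\in\mathcal M_n}P_{M'}\{\bar X_n\text{ does not take side }j,\text{ or }|\bar D_n(t)-D(t;M')|>C_\theta\bar r_j\}\le C/\theta^2,$$

$$\text{(b)}\quad\liminf_n\ \inf_{\hat D}\sup_{M'\in\mathcal M_n}P_{M'}\{|\hat D-D(t;M')|>c_\theta\bar r_j\}\ge1/4,$$

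*where the infimum is over all estimators.*

*(c) If $|\theta|\le\theta_1$ and $n$ is large, every rule for deciding the side errs with probability at least $1/4$ at some $M'\in\mathcal M_n$.*

Gaussianity is used only in (b) and (c).

## 6 Theoretical comparison with Carmichael and Sakhanenko (2016)

On an arc with simple eigenvalues, their limit has the form $\Phi(t)\int\Phi^{-1}S\,d\mathcal H$. Theorem 1 shows what becomes of it at $p$. By (7), noise at distance $s$ from $p$ enters with weight $s^{\kappa-1}$. For $\kappa>1/2$ this weight is square integrable, and the whole branch contributes. For $\kappa<1/2$, observations within a few bandwidths of $p$ dominate, and the bias drops out of the limit.

If $\kappa_j<\kappa_0$, the passage amplifies the incoming error from $\epsilon_0$ to $\epsilon_0^{\gamma_j}$. The limit (9) is then carried by a half-line, so it is not Gaussian even conditionally on the side.

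At a trisector with $\kappa_0>1/2$ and $\beta>0$, we have $\epsilon_0\asymp\bar\epsilon_0$ and $r_j\asymp\bar r_j=n^{-2\min\{1,\gamma_j\}/(d+3)}$. Under the conditions of Theorem 2, the slow rate is therefore a property of the problem. If $0<\kappa_0\le1/2$, then $\bar\epsilon_0=o(\epsilon_0)$. At the seeds of Theorem 2, $\hat X_n$ then takes each side with limiting probability $1/2$, while $\bar X_n$ errs with limiting probability at most $C/\theta^2$.

## 7 Synthetic examples

Let $d=3$ and $\beta>0$, let the noise be homoscedastic, and near the origin let

$$M(y)=\begin{pmatrix}3+y_1&-2\kappa y_2&0\\-2\kappa y_2&3-y_1&0\\0&0&1\end{pmatrix}. \tag{11}$$

Take the seed $(\tau,0,0)$ with $\tau$ small. Here $f(\phi)=2\sin\phi\,\{\kappa\sin^2\phi-(1+\kappa)\cos^2\phi\}$, $\kappa_0=\kappa$, and the branches are straight.

For $\kappa>0$ the origin is a trisector. Symmetry and Lemma 1 give $\kappa_\pm=1/(1+2\kappa)$ and $\gamma_\pm=2/(1+2\kappa)$. For $\kappa>1/2$ the rate is $n^{-1/3}$ before the origin and $n^{-2/(3+6\kappa)}$ after it. When $\kappa=3/2$, each side has limiting probability $1/2$, and on side $j$ the limit of $n^{1/6}D_n(t)$ is a constant times $|Z|^{1/2}t^{-1/4}w_j$.

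For $\kappa=-1/2$ the origin is a wedge with one ray, and $C_j=j$. The estimated fiber turns around the origin and comes back. Its deviation has order $n^{-1/6}$ and limit $2\mathcal W_0t^{1/2}w_0$.

## 8 Discussion and conclusion

A single Gaussian variable, $\mathcal Y$, determines both the side taken and the amplified part of the later error. This links branching uncertainty to trajectory uncertainty without a preliminary test.

The results concern one generic degenerate point. They do not cover open regions with repeated eigenvalues, such as arise in some models of crossing bundles. At a wedge we treat only seeds on the incoming branch and make no optimality claim. The constants in (9) are explicit, but we have not studied their estimation or the finite sample accuracy of the limit.

## Appendix: Proofs

### Proof of Lemma 1

For symmetric $A$ near $M(p)$, choose a smooth orthonormal frame $e_1(A),e_2(A)$ of the top two-dimensional spectral subspace, equal at $M(p)$ to the chosen basis of $E$. Put $q(A)=e_1^*Ae_1-e_2^*Ae_2+2\mathrm ie_1^*Ae_2$. Then $q=Re^{2\mathrm i\phi}$, where $R$ is the gap and $e_1\cos\phi+e_2\sin\phi$ is a leading eigenvector. Since $M(p)$ is scalar on $E$, derivatives of the frame cancel at $M(p)$. Hence the derivative of $q\circ M$ at $p$, restricted to $E$, is $Q$.

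Let $X$ be a fiber of $M+\Delta$ in a ball centered at $p$. Suppose that the radius, $|\Delta|$ and $|\nabla\Delta|$ are at most a small number $\eta$. Differentiating $q((M+\Delta)(X))$ gives, almost everywhere,

$$\dot R=g(\phi)+O(\eta),\qquad R\dot\phi=f(\phi)+O(\eta),\qquad\dot X=u(\phi)+O(|X-p|+|\Delta(X)|). \tag{12}$$

(a) Differentiation gives $f'=-g+w^*M_wu$, which is (2). At a zero of $f$, the map $e^{-2\mathrm i\phi}Q$ sends $u$ to $g$, and sends $w$ to a number with imaginary part $2w^*M_wu$. So $g\ne0$ and $\det Q=-2\kappa g^2$.

Write $Qz=l_1z+l_2\bar z$. At a trisector $|l_2|>|l_1|$, so $g+2\mathrm if=l_1e^{-\mathrm i\phi}+l_2e^{-3\mathrm i\phi}$ winds three times around zero. Thus $f$ has six real zeros modulo $2\pi$. Having degree three, it has no other complex zeros. Since $g(\phi+\pi)=-g(\phi)$, three of the zeros are rays. The function $g/f+\sum_i(1+\kappa_i)^{-1}\cot(\phi-\phi_i)$ is entire and periodic. It tends to $\pm\mathrm i\{2-\sum(1+\kappa_i)^{-1}\}$ as $\operatorname{Im}\phi\to\pm\infty$. Liouville's theorem gives the identity.

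(b) Use (12) with $\Delta=0$ and $\eta=t$. For small $t$, $\phi$ can cross a level where $f\neq0$ in only one direction. As $f$ is periodic and takes both signs, $\phi(t)$ has a finite limit $\phi_*$ as $t\downarrow0$. Since $R\le Ct$, the integral $\int_0dt/R$ diverges, so $f(\phi_*)=0$. Then $R\sim g(\phi_*)t$, so $\phi_*$ is a ray.

The difference $\chi=\phi-\phi_*$ satisfies $t\dot\chi=-(1+\kappa+o(1))\chi+O(t)$. If $c=(1+\kappa)/2>0$, then $(t^c|\chi|)'\le Ct^c$, whence $\chi=O(t)$.

For existence, start a fiber at $p+su$ at time $s$. Initially $R=gs+O(s^2)$ and $\chi=O(s)$. By (12), the bounds $|\chi|\le Ct$ and $R\asymp t$ persist up to a time independent of $s$. Let $s\downarrow0$ and apply the Arzelà–Ascoli theorem. ∎

### Proof of Lemma 2

We drop the index. By Lemma 1 the gap is $gt+O(t^2)$ and the second eigenvector is $w+O(t)$. This gives the formula for $S$, and shows that $B=A+\kappa\Pi/t$ is bounded.

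We now use the argument of Levinson (1948). The equation for $Z$ is $\dot Z=-\kappa t^{-1}(\Pi Z-Z\Pi)+BZ$. In a basis diagonalizing $\Pi$ it follows from

$$Z_{lm}(t)=\delta_{lm}+\int_{t_{lm}}^t(s/t)^{\mu_{lm}}(BZ)_{lm}(s)\,ds,$$

where $\mu_{lm}\in\{0,\pm\kappa\}$ and $\mu_{ll}=0$. Take $t_{lm}=0$ if $\mu_{lm}>-1$, and $t_{lm}=t_1$ otherwise. Each kernel has integral at most $Ct\log(et_1/t)$. For small $t_1$ the system is a contraction on bounded functions on $(0,t_1]$, and its solution is $\mathbb I+O(tL(t))$. Extend it by the differential equation.

Finally, $\dot x$ solves the variational equation, so $\Phi^{-1}\dot x-u$ is constant. It is $O((t+t^{1+\kappa})L(t))$, hence zero. ∎

### Proof of Lemma 3

The functionals (6) vanish on every field $c(\cdot)M(\cdot)$ with scalar $c$. So $W_i(t)=n^{-1}\sum_k\langle F(X_k),\tilde M_k\rangle$, where $F$ is supported within $Ch$ of the branch. We claim that

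$$|F(x)|\le Ch^{1-d}(h+|x-p|)^{\kappa_i-1}. \tag{13}$$

If $|x-p|$ exceeds a large multiple of $h$, only times $s\asymp|x-p|$ in a set of length $O(h)$ contribute, and (7) applies. Otherwise the formula for $F(x)$ does not depend on $t$ once $t\ge Ch$, and we evaluate it at $t=Ch$. For $V_i$, the power in (13) is replaced by $L(h+|x-p|)$.

*Bias.* The field $\mathbb E\hat M_n-M$ equals $\frac12h^2\int K(z)\partial_z^2M\,dz+o(h^2)$, and its gradient is $O(h)$, uniformly near the branches. Splitting (6) at $h$ gives $\mathbb EW_i(t)=O(h^2+h^{2+\kappa_i})$. This is $o(\epsilon_i)$ if $\kappa_i\le1/2$. For $\kappa_i>1/2$, and for $V_i$, the weights (7) are integrable and give the stated means, uniformly in $t$.

*Covariance.* The number $\langle F(x),M(x)\rangle$ is the functional applied to $y\mapsto h^{-d}K((y-x)/h)(M(x)-M(y))$. It therefore obeys (13) with an extra factor $h$, and its centered sum is negligible. It remains to treat $\langle F(X_k),\Gamma_k\rangle$.

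By (13), observations at distances between $s_1$ and $s_2$ from $p$ contribute a variance of at most $C\epsilon^2\int_{s_1}^{s_2+h}(h+s)^{2\kappa_i-2}ds$. Consider the zones

$$|x-p|\le lh,\qquad lh<|x-p|\le1/l,\qquad|x-p|>1/l,$$

and let $n\to\infty$ and then $l\to\infty$. The variance of $W_i/\epsilon_i$ is carried by the first, second or third zone according as $\kappa_i<1/2$, $\kappa_i=1/2$ or $\kappa_i>1/2$. That of $V_i/\epsilon$ is carried by the third.

In the first zone, rescaling and integration by parts give $h^{d-\kappa_i}F(p+hz)\to K_i^\sharp(z)w_iu_i^*/g_i$ boundedly. This yields the covariances in the third case of the definition of $\mathcal W_i$.

In the other zones, the supports for different branches are disjoint. On one branch, write the covariance as a double integral over times $s,s'$ and substitute $s'=s+hv$. As in Koltchinskii et al. (2007), the forcing $\Delta(x_i)\dot x_i$ then contributes $\epsilon^2\psi(\dot x_i(s))\Omega_i(s)\,ds$ in the limit. In the third zone this gives the stochastic integrals. In the second zone, for $\kappa_i=1/2$, the variance density of $W_i$ is $\epsilon^2\psi(u_i)w_i^*\Omega_i(0)w_i/(g_i^2s)$, up to a factor tending to one as $l\to\infty$. Its integral supplies the factor $\log(1/h)$. All remaining cross-covariances vanish in the limit, because their carrying sets are disjoint.

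*Normality and tightness.* By (13), $\|F\|_\infty/(n\epsilon_i)\le C(nh^d)^{-1/2}\to0$, and similarly for $V_i$. With the fourth moments in (A4), Lyapunov's condition follows.

An increment over an interval of length $v$ in $[t_*,T_i]$ has a kernel with $\|F\|_2^2\le Cvh^{1-d}$ and $\|F\|_\infty^2\le Cvh^{1-2d}$. Its centered fourth moment is at most

$$C(n^{-2}\|F\|_2^4+n^{-3}\|F\|_\infty^2\|F\|_2^2)\le C\epsilon^4v^2(1+\epsilon^2/h).$$

As $\epsilon^2/h\to0$, Kolmogorov's criterion gives tightness. ∎

### A deterministic expansion

Write $U\preceq U'$, or $U=O^*(U')$, if $|U|\le U'(\log n)^C$ for some $C$ and all large $n$. Write $U\prec U'$, or $U=o^*(U')$, if for every $C$ we eventually have $|U|\le U'(\log n)^{-C}$. Bounds are uniform in the time and space variables.

We use one of two systems of scales:

$$(b,\delta,\kappa^*)=\big(h,(nh^d)^{-1/2},\tfrac12\big)\quad\text{or}\quad\big(n^{-1/(d+4)},n^{-2/(d+4)},\tfrac2{d+3}\big).$$

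Put $\epsilon=\delta b^{\kappa^*}$, $\bar\kappa_i=\min\{\kappa_i,\kappa^*\}$, $\epsilon_i=\delta b^{\bar\kappa_i}$, $\rho=\epsilon_0^{1/(1+\kappa_0)}$ and $r_i=\max\{\rho^{1+\kappa_i},\epsilon_i\}$. The second system gives (10). The first, under (A6), gives (8) apart from one logarithm, which does not affect $\preceq$ and $\prec$. In both systems

$$b^2\preceq\delta\preceq b^{3/2},\qquad\epsilon\le\delta\preceq\epsilon^{3/4}.$$

Up to logarithms $\delta=b^v$ with $v\in\{3/2,2\}$. So $\epsilon_i^{1/(1+\kappa_i)}$ is $b$ to the power $(v+\bar\kappa_i)/(1+\kappa_i)$, and

$$\kappa\mapsto\frac{v+\min\{\kappa,\kappa^*\}}{1+\kappa}\quad\text{is strictly decreasing on }(-1,\infty). \tag{14}$$

A sequence of locally Lipschitz symmetric fields $\Delta$ is *admissible* if the following hold on a fixed neighborhood of the branches.

**(P1)** $|\nabla\Delta|\preceq\epsilon^{1/4}$, and $|\Delta|+b|\nabla\Delta|\preceq\delta$ within distance $b$ of $p$.

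**(P2)** $|\Delta(x)|^2\preceq\delta^2+\epsilon^{5/4}|x-p|$.

**(P3)** $V_i\preceq\epsilon$, and $W_i(t)-W_i(s)\preceq\epsilon s^{\kappa_i-\kappa^*}$ for $b\le s\le t\le2s$.

**Proposition 1** *Suppose (A1)–(A3) hold and $\Delta$ is admissible. Let $y_n\preceq\epsilon_0$, with $y_n=0$ at a wedge, and put $Y=y_n-W_0(\tau)$. Suppose that $\epsilon_0\preceq|Y|$ and that $j=\operatorname{sgn}(\kappa_0Y)$ does not depend on $n$. Then the fiber of $M+\Delta$ from $a+y_nJ_0(\tau)$ converges uniformly to $x^{(j)}$. If $j$ is open, then uniformly on $[t_*,T]$*

$$D=N_j\Phi_j\big[(C_j|Y|^{\gamma_j}+W_j)w_j+(\mathbb I-\Pi_j)\mathsf P(V_j-V_0(\tau))\big]+o^*(r_j). \tag{15}$$

*Proof.* If $j$ is closed, ignore everything below that refers to the outgoing branch.

**Step 1: Scales.** Let $\Lambda=\exp\sqrt{\log n}$. We set

- at a trisector: $t_0=\rho\Lambda$, $\Lambda'=1$, $\mu_i=\rho^{1+\kappa_i}$;
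- at a wedge: $t_0=b/\Lambda$, $\Lambda'=\Lambda$, $\mu_i=r_i$.

In both cases $\mu_0=\epsilon_0$. Let $\mathbb B$ be the ball of radius $t_0\log n$ about $p$, and let $\eta=(t_0+\sup_{\mathbb B}|\nabla\Delta|)\log n$. For $t\ge t_0$ define the envelope

$$m_i(t)=\rho^{1+\kappa_i}t^{-\kappa_i}+\delta(1+t/b)^{-\bar\kappa_i},$$

except on the incoming leg at a wedge, where $m_0=\delta$. The interval traversed up to $t$ is $\mathcal T_t=[t,\tau]$ on the incoming leg and $\mathcal T_t=[t_0,t]$ on the outgoing leg. Put

$$\omega=\epsilon^{1/4}+\delta/t_0+\delta/b+\textstyle\sum_{i=0,j}(\rho/t_0)^{1+\kappa_i}.$$

On either leg, with the index dropped, we claim

$$\omega\Lambda'^2\prec1,\qquad\epsilon\preceq m(t)\preceq\omega t,\qquad|\Delta(x(t))|^2/t\preceq\omega m(t), \tag{16}$$

$$\int_{\mathcal T_t}s^{\kappa-1}m(s)ds\preceq\Lambda't^\kappa m(t),\qquad\int_{\mathcal T_t}m(s)ds\preceq m(t), \tag{17}$$

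$$t_0^\kappa m(t_0)\preceq\Lambda'\mu,\qquad\eta t_0^{1+\kappa}\prec\mu,\qquad\mu_j\le t^{\kappa_j}m_j(t),\qquad t_0^2\prec r_j. \tag{18}$$

The second claim in (16) follows from $-1<\bar\kappa\le\kappa^*$. The third follows from (P2) and the identity $\delta^2/t=(\delta/t+\delta/b)\,\delta(1+t/b)^{-1}$. We check the remaining claims in each case.

*Trisector.* Since $\rho^{1+\kappa_0}\ge\delta b^{\kappa_0}$, we have $\delta\le n^{-c}\rho$ for some $c>0$. Also $\eta\le n^{-c}$. This gives $\omega\prec1$ and the first two claims of (18), and the third is immediate.

If $\kappa_j<1$, then $t_0^2\prec\rho^{1+\kappa_j}$. Otherwise $\kappa_0<1$ by Lemma 1(a). Comparing $\kappa_0$ with $1$ in (14) then gives $\rho^2\le n^{-c}\epsilon$. In either case $t_0^2\prec r_j$.

The function $m_i$ decreases, $t^{\kappa_i}m_i$ increases, and $t^{\kappa_0}m_0\asymp\epsilon_0$. Moreover $\int_{t_0}^{T_i}m_i\preceq r_i+\rho^2$ and $r_j\preceq m_j$. These facts give (17).

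*Wedge.* Here $\rho=b(\delta/b)^{1/(1+\kappa_0)}$, so $\omega\le n^{-c}$. Also $\eta\preceq\delta/b$, so $\eta t_0^{1+\kappa_i}\preceq\epsilon_i\Lambda^{-1-\kappa_i}$. Next, $t_0^2\preceq\delta\prec r_j$. The function $m_j$ increases, and

$$t^{\kappa_j}m_j(t)=\rho^{1+\kappa_j}+\delta(1/t+1/b)^{|\kappa_j|}\in[r_j,3\Lambda r_j].$$

This gives the claims on the outgoing leg. For $m_0=\delta$ they follow by integration.

Finally, (P1) gives $W_i(t)\preceq\delta t^{\kappa_i}$ for $t\le b$. Summing (P3) over dyadic intervals yields

$$W_i(t)\preceq\delta t^{\kappa_i}(1+t/b)^{-\bar\kappa_i},\qquad\text{and at a wedge}\quad W_0(t)-W_0(\tau)\preceq\delta t^{\kappa_0}\quad(t\le\tau). \tag{19}$$

In particular $Y\preceq\epsilon_0$. By (P2) we also have $\sup_{\mathbb B}|\Delta|\prec t_0$.

**Step 2: Motion along a branch.** Write the perturbed fiber as $x(t)+e(t)$, parametrized so that $\dot e\perp\dot x$. Thus $\dot x+\dot e$ is a leading eigenvector of $M(x)+F$, where $F=(M+\Delta)(x+e)-M(x)$. The gap of $M(x(t))$ is at least $ct$, so this defines a differential equation for $e$ while $|F|/t$ is small.

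Let $\hat\lambda_1$ be the perturbed eigenvalue, so that $|\hat\lambda_1-\lambda_1|\le|F|$. Applying $S$ to the eigenvalue equation gives

$$\dot e=S[F\dot x+F\dot e-(\hat\lambda_1-\lambda_1)\dot e].$$

Hence $|\dot e|\le C|F|/t$. Expanding $F$, we obtain

$$\dot e=Ae+S(\Delta(x)\dot x+\mathcal R),\qquad\mathcal R\preceq\epsilon^{1/4}|e|+(|e|^2+|\Delta(x)|^2)/t. \tag{20}$$

Put $y=\ell^*\Phi^{-1}e$ and $\zeta=(\mathbb I-ww^*)\Phi^{-1}e$. Then $e=\Phi[yw+(\mathbb I-\Pi)\zeta]$. By Lemma 2 and (7),

$$|e|\le C(t^{-\kappa}|y|+|\zeta|),\qquad\dot y=\dot W+O(t^{\kappa-1}|\mathcal R|),\qquad\dot\zeta=\dot V+O^*(|\mathcal R|). \tag{21}$$

Let $y^\circ,\zeta^\circ$ solve these equations without the remainders, from the same initial values. Suppose that

$$t^{-\kappa}|y^\circ|+|\zeta^\circ|\le(\log n)^{C_1}m(t). \tag{22}$$

As long as $|e|\le(\log n)^{C_1+1}m$, (16) gives $F\prec t$ and $\mathcal R\preceq\omega m$. Then (17) gives

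$$y-y^\circ\preceq\omega\Lambda't^\kappa m(t),\qquad\zeta-\zeta^\circ\preceq\omega m(t). \tag{23}$$

Since $\omega\Lambda'\prec1$, (21) improves the assumed bound on $e$ to $C(\log n)^{C_1}m$. By continuity, under (22) the solution exists on the whole leg and satisfies $e\preceq m$ and (23).

On the incoming leg, $y^\circ=Y+W_0(t)$ and $\zeta^\circ=V_0(t)-V_0(\tau)$. So (22) holds by (19) and (P3). By (18) and (23),

$$y(t_0)-W_0(t_0)=Y+o^*(\epsilon_0). \tag{24}$$

We also have

$$\zeta(t_0)=-V_0(\tau)+o^*(r_j). \tag{25}$$

At a wedge, both $\zeta(t_0)$ and $V_0(\tau)$ are $O^*(\delta)$, which proves (25). At a trisector, $V_0(t_0)\preceq t_0^2$ and $m_0\le2\rho$. Then (20) gives

$$\int_{t_0}^\tau|\mathcal R|\preceq\epsilon^{1/4}\epsilon_0+\rho^2+\epsilon^{5/4}\prec r_j,$$

because $\epsilon^{1/4}\epsilon_0\preceq\epsilon b^{\bar\kappa_0}$ and $\bar\kappa_0>0$. This proves (25).

**Step 3: From displacement to heading.** Consider any point $x_i(t_0)+e$ with $e\prec t_0$. Let $\chi$ be the difference, modulo $\pi$, between the angle $\phi$ of $M+\Delta$ there and $\phi_i$. The frame in (12) differs from the basis of $E$ by $O(t_0)$, and $\dot x=u+O(t_0)$. So $\tan\chi=w^*\dot e+O(t_0)$. Lemma 2, (6) and (20) give

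$$w^*\dot e=-\kappa t_0^{-1-\kappa}y+\xi/t_0+O^*(\eta+|\mathcal R|/t_0),\qquad W(t_0)=t_0^\kappa\xi/\kappa+O^*(\eta t_0^{1+\kappa}).$$

Therefore

$$t_0^{1+\kappa}\tan\chi=-\kappa(y-W(t_0))+O^*(\eta t_0^{1+\kappa}+t_0^\kappa|\mathcal R|). \tag{26}$$

By (18) and (24), the fiber ends the incoming leg with heading $\phi_0+\pi+\chi_0$ and gap $R_0$, where

$$\chi_0=-\kappa_0Yt_0^{-1-\kappa_0}(1+o^*(1)),\qquad\eta\prec|\chi_0|\prec1,\qquad R_0=g_0t_0(1+o^*(1)). \tag{27}$$

**Step 4: Passage near $p$.** Equations (12) hold in $\mathbb B$. We shall see that the passage has length $O(t_0)$, so the fiber does not leave $\mathbb B$. Over such a length $\mathsf P(X-p)$ changes by $O^*(t_0^2)$, and so remains $o^*(t_0)$. Taylor's formula for $q$ then gives

$$X-p=Q^{-1}(Re^{2\mathrm i\phi})+o^*(t_0). \tag{28}$$

Since $\operatorname{sgn}\chi_0=-j$ and $\eta\prec|\chi_0|$, the heading moves monotonically towards $\phi_j$ until $\chi=\phi-\phi_j$ satisfies $|\chi|\le C_2\eta$, with $C_2$ a large constant. After that, this inequality persists. Before that time, (12) gives $\frac d{d\phi}\log(RI(\phi))=O(\eta/f^2)$, so

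$$\log\frac{RI(\phi)}{R_0I(\phi_0+\pi+\chi_0)}=O\Big(\frac\eta{|\chi_0|}+\frac\eta{|\chi|}\Big). \tag{29}$$

Fix small neighborhoods of $\phi_0+\pi$ and $\phi_j$. In the first, $\dot R\le-g_0/2$, so the length traveled is $O(t_0)$. By (29), $R$ does not vanish there. Between the two neighborhoods, (29) gives $R\asymp t_0|\chi_0|^{1/(1+\kappa_0)}\prec t_0$. There $|\dot\phi|\asymp1/R$, so the length traveled is $o^*(t_0)$. By (28), the heading thus enters the second neighborhood at distance $o^*(t_0)$ from $p$.

If $j$ is closed, then $\dot R\le-c$ from then on. The fiber stops after a further length $o^*(t_0)$, and the proposition follows.

If $j$ is open, then $\dot R\ge c$ and $u_j^*\dot X\ge1/2$. After a length of order $t_0$, the fiber reaches a point $x_j(t_0)+e$ with $u_j^*e=0$ and $R\asymp t_0$. While $|\chi|\ge C_2\eta$ in this last phase, (29) reads

$$\chi=j\Big(\frac{c_j'R_0}{c_j''R}\Big)^{1+\kappa_j}|\chi_0|^{\gamma_j}\exp O\Big(|\chi_0|+|\chi|+\frac\eta{|\chi_0|}+\frac\eta{|\chi|}\Big).$$

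If $|\chi|$ reaches $C_2\eta$ before the exit, then both $\chi$ and the factor in front of the exponential remain $O(\eta)$, because $R$ increases. In either case $\chi\prec1$ at the exit. Since $Q^{-1}e^{2\mathrm i\phi_j}=u_j/g_j$, (28) now gives $R=g_jt_0(1+o^*(1))$ and $e\prec t_0$. With (3) and (27), we obtain at the exit

$$t_0^{1+\kappa_j}\tan\chi=-\kappa_jC_j|Y|^{\gamma_j}(1+o^*(1))+O(\eta t_0^{1+\kappa_j})=-\kappa_jC_j|Y|^{\gamma_j}+o^*(\mu_j). \tag{30}$$

**Step 5: The outgoing leg.** At both ends of the passage, $\mathsf P\zeta=\mathsf P(X-p)+O^*(t_0^2)$. At the exit, also $u_j^*\zeta=O^*(t_0^2)$. By (18) and (25), the outgoing initial value is

$$\zeta(t_0)=-\mathsf PV_0(\tau)+o^*(r_j).$$

At a wedge it is also $O^*(\delta)$. So in both cases $\zeta(t_0)\preceq\inf m_j$.

Now compare (26) with (30). Since $e\prec t_0$, we have $\mathcal R\prec|e|+m_j(t_0)$. Together with (18), (19) and (21), this gives $|e|\le O^*(m_j(t_0))+o^*(|e|)$. Hence $e\preceq m_j(t_0)$, and then $\mathcal R\preceq\omega m_j(t_0)$. A second use of (26) yields

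$$y(t_0)-W_j(t_0)=C_j|Y|^{\gamma_j}+o^*(\mu_j).$$

Thus (22) holds on the outgoing leg. For $t\ge t_*/2$ we have $m_j(t)\preceq r_j$, and also $V_j(t_0)\preceq t_0^2$. So (23) gives

$$y=C_j|Y|^{\gamma_j}+W_j+o^*(r_j),\qquad\zeta=V_j-\mathsf PV_0(\tau)+o^*(r_j).$$

On both legs $e$ and $\dot e$ are $o^*(1)$, which proves the uniform convergence in arc length. The fiber meets the normal hyperplane at $x_j(t)$ at a parameter value $t+O^*(r_j)$. Therefore $D(t)=N_j(t)e(t)+o^*(r_j)$. Since $N_j\Phi_ju_j=0$, we may replace $\zeta$ by $\mathsf P\zeta$, and (15) follows. ∎

### Admissibility of the estimation errors

**Lemma 4** *(a) Under (A1)–(A6), with probability tending to one, $\hat M_n-M$ satisfies (P1)–(P3) for the first system of scales, with fixed powers of $\log n$.*

*(b) Under (A1)–(A5), at a trisector, the same holds for the second system and the fields $M'-M$ and $\bar M_n-M$, uniformly over the true field $M'\in\mathcal M_n$. If $\kappa_i\ne\kappa^*$, then for both fields $W_i(t)/\epsilon_i$ and $V_i(t)/\epsilon$ have uniformly bounded second moments. For $\bar M_n$ the moments are conditional on the first half of the sample, on an event of probability tending to one.*

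*Proof.* We work in a compact neighborhood of the branches. Let $F$ be bounded by $U$ and supported on a set of volume at most $v$, where $n^{-d/(d+3)}\preceq v$. The statistic $n^{-1}\sum\langle F(X_k),\tilde M_k\rangle$ has standard deviation $O(U\sqrt{v/n})$.

With probability tending to one, no relevant $|\Gamma_k|$ exceeds $n^{1/\nu}\log n$. Truncation at this level changes the mean by $O(Uvn^{-1/2})$. The choice of $\nu$ gives $n^{1/\nu-1}\preceq\sqrt{v/n}$. So Bernstein's inequality bounds the centered statistic by $O^*(U\sqrt{v/n})$, simultaneously for polynomially many $F$. The kernels below are Lipschitz in their parameters with polynomial constants, so a grid makes the bounds uniform.

Replacing $M$ by $M'\in\mathcal M_n$ changes the mean by at most $U\sqrt{v/n}$, by the Cauchy–Schwarz inequality.

Let $\Delta(x,H)$ be the difference between (4), with bandwidth $H$, and $M(x)$. The smoothing bias is $O(H^2)$, and its first derivatives in $(x,H)$ are $O(H)$. So, uniformly for $n^{-1/(d+3)}\preceq H\le n^{-1/(d+4)}$,

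$$|\Delta(x,H)|+H|\nabla_{x,H}\Delta(x,H)|\preceq(nH^d)^{-1/2}. \tag{31}$$

This gives (P1) and (P2) in (a).

In (b), (31) shows that $\check R$ has a bounded Lipschitz constant and is within $o(b)$ of the gap of $M$. Condition on such a first half-sample. Then (5) satisfies $cn^{-1/(d+3)}\le H\le b$ and $|\nabla H|\le C$. Also $H\asymp b$ within distance $b$ of $p$, and

$$(nH^d)^{-1}=(b+\check R)H^3\le C(b^4+b^3|x-p|),\qquad b^4=\delta^2,\qquad b^3\le\epsilon^{5/4}.$$

So (31) and the chain rule give (P1) and (P2).

For (P3), let $s\ge b$. On $x_i([s,2s])$ the bandwidth has order $H_s$, where $H_s=h$ in (a) and $H_s=(ns)^{-1/(d+3)}$ in (b). The kernel of $W_i(t)-W_i(s)$ has $U=Cs^{\kappa_i-1}H_s^{1-d}$ and $v=CsH_s^{d-1}$. Its bias and standard deviation are at most

$$Cs^{\kappa_i}\{H_s^2+(nsH_s^{d-1})^{-1/2}\}\le C\epsilon s^{\kappa_i-\kappa^*}.$$

For $V_i$ the corresponding bound is $C\epsilon s^{1-\kappa^*}L(s)$. The interval $[0,b]$ contributes $O(\delta bL(b))$ to $V_i$ in root mean square and, at a trisector, $O(\delta b^{\kappa_i})$ to $W_i$. Summing over dyadic $s$ gives the moment bounds. The Bernstein bound and (P1) give (P3).

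Finally, write $M'-M$ as its kernel smoothing plus the remainder, using (5) with the gap of $M$ in place of $\check R$. The first part obeys the Cauchy–Schwarz bounds above, and the second obeys the bias bounds. ∎

### Proof of Theorem 1

Take $\Delta=\hat M_n-M$, $Y_n=\theta_n\epsilon_0-W_0(\tau)$ and $\hat\jmath_n=\operatorname{sgn}(\kappa_0Y_n)$. By Lemma 3, $Y_n/\epsilon_0\Rightarrow\mathcal Y$. This limit has a density, since the noise covariance is positive definite, $\psi>0$ and $K_0^\sharp\ne0$.

So, on events of probability tending to one, $1/\log n\le|Y_n|/\epsilon_0\le\log n$ and the bounds of Lemma 4(a) hold. Proposition 1 applies to every sequence of outcomes from these events, after splitting the sequence according to the sign. Its conclusions therefore hold uniformly on these events.

By (14), $\epsilon_0^{\gamma_j}/\epsilon_j$ tends to $\infty$, equals $1$, or tends to $0$, according as $\kappa_j<\kappa_0$, $\kappa_j=\kappa_0$ or $\kappa_j>\kappa_0$. Also $\epsilon/\epsilon_j\to1_{\{\kappa_j>1/2\}}$. Divide (15) by $r_j$. Lemma 3 and the continuous mapping theorem give (9), jointly with the sign, because $P(\mathcal Y=0)=0$. ∎

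### Proof of Corollary 1

The retraced fiber is a fiber of $\hat M_n+\Delta'$, where $\Delta'$ is (4) with $\tilde M_k$ replaced by $\varsigma_k\tilde M_k$ and the $\varsigma_k$ are independent random signs. Let $\Delta''$ be built in the same way from a second set of signs.

The proofs of Lemmas 3 and 4(a) apply to $\Delta'$ and $\Delta''$, which have mean zero. Given $X_k$, the matrices $\Gamma_k$, $\varsigma_k\Gamma_k$ and $\varsigma_k'\Gamma_k$ are uncorrelated and have the same covariance. By hypothesis $\mathcal W_0(\tau)$ is centered. So the values of $W_0(\tau)/\epsilon_0$ for $\Delta,\Delta',\Delta''$ converge to three independent $N(0,\sigma^2)$ variables.

Apply Proposition 1 to $\Delta+\Delta'$. With probability tending to one, the retraced fiber takes the side $\operatorname{sgn}(Y_n-W_0[\Delta'](\tau))$. Let $1'$ and $1''$ be the indicators of side $+$ for the two retracings, and put $F_n=\mathsf F(Y_n/(\sigma\epsilon_0))$. Then

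$$\mathbb E(\hat\pi_+-F_n)^2=\mathbb E(1'-F_n)(1''-F_n)\to0,$$

and likewise $\hat\pi_--(1-F_n)\to0$ in mean square. This gives the limit law.

By Proposition 1 with $\Delta=0$, the true fiber takes side $\operatorname{sgn}\theta$ when $\theta\ne0$. The coverage formula follows. ∎

### Proof of Theorem 2

We use the second system of scales. By Lemma 4(b), for $\Delta=M'-M$ the quantities $W_i/\bar\epsilon_i$ and $V_i/\epsilon$ are bounded uniformly over $\mathcal M_n$. Choose $\theta_2$ so that $|W_0(\tau)|\le\theta_2\bar\epsilon_0/2$. For $|\theta|\ge\theta_2$, Proposition 1 shows that the true fiber takes side $j$ and that $|D(t;M')|\le C_\theta\bar r_j/2$.

(a) Take $\Delta=\bar M_n-M$. By Lemma 4(b) and Chebyshev's inequality, outside an event of probability $C/\theta^2+o(1)$ the field $\Delta$ is admissible and

$$|W_0(\tau)|\le|\theta|\bar\epsilon_0/2,\qquad|W_j(t)|\le|\theta|\bar\epsilon_j,\qquad|V_0(\tau)|+|V_j(t)|\le|\theta|\epsilon.$$

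Proposition 1 then gives the side $j$ and, after enlarging $C_\theta$, the bound $|\bar D_n(t)|\le C_\theta\bar r_j/2$.

(b) We construct a perturbation of one branch $i$. Let $s=b$ if $\kappa_i<\kappa^*$. Otherwise let $s$ be a small constant, less than $\min\{t,\tau\}/3$. Put $H_s=(ns)^{-1/(d+3)}$, so that $H_s\le s$ for large $n$.

Place of the order of $s/H_s$ disjoint balls of radius $cH_s$, with centers $z_l$ on $x_i([s,2s])$. For small $c$ they avoid $p$ and the other branches. Let $\varphi\ge0$ be smooth and supported in the unit ball, with $\varphi(0)>0$. Put

$$\Delta_i(x)=c'H_s^2\sum_l\varphi\Big(\frac{x-z_l}{cH_s}\Big)(u_iw_i^*+w_iu_i^*).$$

Then $\|\Delta_i\|_{C^2}\le Cc'$ and $\|\Delta_i\|_2^2\le Cc'^2sH_s^{d+3}=Cc'^2/n$. Fix $c'$ so small that $M\pm\Delta_i\in\mathcal M_n$ and that the Kullback–Leibler divergences between the data laws under $M$ and $M\pm\Delta_i$ are at most $1/2$. This is possible because the noise is Gaussian. By Pinsker's inequality, any test between two of these three laws has maximal error at least $1/4$.

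By (7), beyond the support of $\Delta_i$ we have $W_i\asymp s^{\kappa_i}H_s^2\asymp\bar\epsilon_i$. The functionals (6) of the other branches vanish. Choose $i=0$ if $\kappa_j\le\kappa_0$, and $i=j$ otherwise. By (14) and (15),

$$D(t;M+\Delta_i)-D(t;M)=N_j(t)\Phi_j(t)[vw_j+(\mathbb I-\Pi_j)z]+o(\bar r_j),$$

with $z\in E^\perp$ and $|v|\ge c\bar r_j$, where $c>0$ may depend on $\theta$. The kernel of $N_j(t)\Phi_j(t)$ is $\mathbb Ru_j$, so the linear map of $(v,z)$ on the right is injective. The two deviations are therefore separated by a constant times $\bar r_j$. The testing bound proves (b).

(c) For $\Delta_0$ we have $W_0(\tau)\ge2\theta_1\bar\epsilon_0$ with some $\theta_1>0$. If $|\theta|\le\theta_1$, Proposition 1 shows that the fibers of $M+\Delta_0$ and $M-\Delta_0$ take opposite sides. The same testing bound applies. ∎
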